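# Weighted Orderings with Hidden Elements: Chains Are Universal and Width Two Approximates Every Fixed Width

Claude

*Autonomous unpublished manuscript*

## Abstract

Weighted preference statements define probability distributions over linear orderings. Variable elimination for these models was developed for atomic statements and graphs of small width, the simplest case being a chain. We determine what these restrictions cost when some elements may be hidden. First, chains are universal: every strictly positive distribution over the rankings of a finite set is *exactly* the marginal of a single chain. A distribution supported on $r$ rankings of $k$ items is reached within total variation distance $\varepsilon$ with $O(r^2k^3\log(k/\varepsilon))$ elements, and the exponent of $r$ is optimal, even for forests. Next, every model with $n$ elements, arbitrary formulas, and treewidth $t$ is approximated within $\varepsilon$ by an atomic model of treewidth two, of size polynomial in the original size and $(n/\varepsilon)^{t+1}$. The same holds for linear cut size. Two exponential lower bounds then show that, under approximate polynomial-size simulation, there are exactly three levels of width: one, two, and unbounded. Finally, every model is approximated with polynomial overhead by an atomic model of degree three whose statements all agree with one ordering. Hence positively biased permutations cannot be sampled in polynomial time unless NP = RP.

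## Introduction

Applications such as preference modeling, planning, and social choice need representations of distributions over linear orderings that are both flexible and tractable. Lukasiewicz, Martinez, and Simari (2014) proposed a flexible one, in which weights are attached to Boolean combinations of comparisons. Lukasiewicz et al. (2016) obtained tractability by restricting it. They gave a cubic algorithm for *chains*, and a variable elimination algorithm for *atomic* statements that is polynomial when the *linear cut size* is bounded.

This leaves open how much flexibility survives the restrictions. For Markov networks over Boolean variables, very little survives: a chain passes at most one bit of information from one half to the other, however many hidden variables it has. For orderings, Lukasiewicz et al. observed that the usual conditional independencies fail even in a chain, and they treated this as an obstacle to inference. We show that a chain with hidden elements imposes no constraint at all on a strictly positive distribution.

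**Example 1.** Half of the users of a service rank three films as $\langle a,b,c\rangle$, and the other half as $\langle c,b,a\rangle$. No atomic model over these three elements comes close to this distribution. The weight of an ordering times the weight of its reverse is the same for all orderings, so the two rankings cannot both have probability above $1/6$.

Hidden elements tied by hard constraints do not help either. The XYZ inequality (Shepp 1982) then gives $P(b\succ a\wedge b\succ c)\ge P(b\succ a)P(b\succ c)$, whereas here the two sides are $0$ and $1/4$. Nevertheless, three elements of one weighted chain can follow this distribution as closely as we wish. ■

Our results are the following. Hidden elements are allowed throughout, and errors are measured in total variation.

- Chains represent every strictly positive distribution exactly, and every distribution approximately (Theorems 3 and 5). This yields a characterization of the marginals of atomic models (Corollary 6).
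- Atomic models of width two approximate all models of any fixed width with polynomial overhead (Theorem 8). Width one does not suffice for this, and no fixed width captures all models (Theorem 13 and Proposition 14).
- Atomic models of degree three with mutually consistent statements approximate all models with polynomial overhead (Theorem 9). Thus consistency does not make sampling or approximate counting tractable, unless NP = RP (Corollary 10).

These are results about representation. The constructions use zero weights and very small positive weights, and we do not propose them as practical encodings. Earlier work and the sources of our tools are discussed in the related work section.

## Preliminaries

We write $[r]=\{1,\dots,r\}$, and $[\phi]$ for the indicator of a condition $\phi$. Entropies and $\log$ are in base two.

### Weighted Preference Statements

A *world* is a linear ordering of $n$ elements; it satisfies the *atomic* statement $a\succ b$ if $a$ comes before $b$. A *model* $M$ is a finite collection of pairs $\langle f,w\rangle$, where $f$ is a Boolean combination of atomic statements and $w\ge0$. A world receives the product of the weights of the formulas that it satisfies. We assume that the total weight $Z(M)$ is positive; dividing by it gives the distribution $P_M$. In statements about size and running time, weights are rational and $|M|$ is the length of the binary encoding of $M$.

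The *graph* of $M$ joins two elements if they occur in a common formula. The degree and treewidth of $M$ are those of its graph, and $M$ is a *forest model* if it is atomic and its graph is a forest. The *linear cut size* of Lukasiewicz et al. (2016), minimized over elimination orders, is the vertex separation number of the graph, which equals its pathwidth (Kinnersley 1992).

A *chain* has elements $a_1,\dots,a_n$ and one statement $\langle a_i\succ a_{i+1},w_i\rangle$ for each $i<n$. An atomic model is *consistent* if some world satisfies all its statements of weight above one and violates all its statements of weight below one.

We single out a set $V$ of elements, called *items*; the others are *hidden*. A *ranking* is an ordering of $V$. The *marginal* of $M$ is the distribution of the ranking induced by a random world. We say that $M$ *approximates $\mu$ within $\varepsilon$* if its marginal is at total variation distance at most $\varepsilon$ from $\mu$. We always assume $0<\varepsilon<1$.

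### Positions

Give each element $a$ a *position* $x_a\in[0,1]$, and read $x_a<x_b$ as $a\succ b$. Draw $x$ with density proportional to the weight of the world that it induces. Each world occupies a simplex of volume $1/n!$ on which the density is constant, so we have three properties.

**(P1)** The induced world has distribution $P_M$, and the integral of the weight is $Z(M)/n!$.

**(P2)** Sets of elements that are separated in the graph by a set $S$ have independent positions, given the positions of $S$.

**(P3)** The sorted list of positions is a sorted sample of $n$ independent uniform numbers, and is independent of the world. Thus, the positions of $j$ given elements depend on the world only through their ranks, and their mutual information with the world is at most $j\log n$.

### Ranking Networks

A *ranking network* $N$ is a conventional pairwise Markov network with variables $S_1,\dots,S_m\in[r]$, some of which are designated as items. It has a table of non-negative rational potentials for each variable and for each edge of a graph $\Gamma$, and its partition function $Z(N)$ is positive. It generates a ranking by sorting the items by increasing value, with ties broken by index.

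## Universality of Chain Models

Take as elements the integers in an interval $(o,\ell]$. For $o<b<\ell$, choose $\lambda_b\ge0$ and include the statement
$$\langle\, b+1\succ b,\ \lambda_b/(1+\lambda_b)\,\rangle.$$
This is a chain, and its density is proportional to $\prod_b(\lambda_b+[x_b<x_{b+1}])$.

**Breaks.** Expand this product. Call $b$ a *break* of a term if the term uses $\lambda_b$, and also count $o$ and $\ell$ as breaks. The expansion expresses the density as a mixture. The breaks $o=c_0<\dots<c_h=\ell$ occur with probability proportional to
$$\prod_{i=1}^{h-1}\lambda_{c_i}\ \prod_{i=1}^{h}\frac1{(c_i-c_{i-1})!}. \tag{1}$$
Given the breaks, each *run* $(c_{i-1},c_i]$ independently receives a sorted sample of uniform positions.

The position of an element in a long run is nearly determined by the two ends of that run. The location of a break can therefore store a value, and the factorials in (1) can pass this value on to the next break. The following lemma turns a chain into a *register*, which holds one random value and displays it through several *readouts*. Figure 1 gives the construction.

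**Lemma 2.** *Let $t_1,\dots,t_k\colon[r]\to[T]$ be strictly increasing, let $p$ be a strictly positive distribution on $[r]$, and let $0<\delta<1$. There is a chain with at most $8kT^2\lceil\ln(9k/\delta)\rceil$ elements, with readouts $v_1<\dots<v_k$, and a random state $S$ of distribution $p$, defined jointly with the positions, such that for every $s$:*

*(i) given $S=s$, with probability at least $1-\delta$,*
$$|x_{v_j}-t_j(s)/T|<1/(2T)\quad\text{for all } j; \tag{2}$$

*(ii) the distribution of $(x_{v_1},\dots,x_{v_k})$ given $S=s$ does not depend on $p$.*

*If $p$ is rational, the weights are rational and computable in time polynomial in the number of elements and the size of $p$.*

> **Algorithm BuildRegister**$(t_1,\dots,t_k,T,p,\delta)$
>
> 1. $\Delta:=4T\lceil\ln(9k/\delta)\rceil$; $L:=\Delta T$.
> 2. For $0\le i<2k$, *zone* $i$ consists of the *marks* $b_i(s):=iL-\Delta\, t_{\lfloor i/2\rfloor+1}(s)$, $s\in[r]$.
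> 3. $o:=b_0(r)$; $\ell:=(2k-1)L$.
> 4. $\sigma(b_i(s)):=b_{i+1}(s)$ for $i<2k-1$; $\sigma(b_{2k-1}(s)):=\ell$.
> 5. Let $C$ be the image of $\sigma$; $H(\min C):=1$.
> 6. For consecutive $c<c'$ in $C$, with $b=\sigma^{-1}(c)$, set $H(c'):=H(c)\prod_{y=c+1}^{c'}(y-b-\Delta/2)$.
> 7. For every mark $u$, set $G(u):=\sum_{c\in C,\,c>u}H(c)/(c-u)!$.
> 8. For $c\in C\setminus\{\ell\}$, set $\lambda_c:=H(c)/G(c)$.
> 9. For $s\in[r]$, set $F(b_0(s)):=p(s)G(o)\big/\big(p(r)G(b_0(s))\big)$.
> 10. For $u\ne o$ in zone 0, set $\lambda_u:=F(u)\big/\sum_{u'<u}\big(F(u')/(u-u')!\big)$, where $u'$ ranges over zone 0.
> 11. Set all other $\lambda_b$ to $0$. Return the chain on $(o,\ell]$ with $v_j:=(2j-2)L$.

Figure 1: Building a register.

*Proof.* The marks are distinct multiples of $\Delta$, and zone $i$ lies in $[(i-1)L,\,iL-\Delta]$. Within a zone, the marks decrease as $s$ increases. Hence $o$ is the smallest mark, $\sigma$ is non-decreasing, and every $c\in C\setminus\{\ell\}$ has a unique preimage. Moreover,
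$$\Delta\le\sigma(b)-b\le 2L-\Delta \tag{3}$$
for every mark $b$, so $H$ is positive. There are at most $2kL$ elements. The values of $H$ are integers with polynomially many bits, which gives the claim on computation.

Let $S=s$ if $b_0(s)$ is the last break in zone 0. We have $F(o)=1$. By line 10 and induction, $F(u)$ is the sum, over all choices of earlier breaks, of the factors in (1) up to and including $\lambda_u$. By line 8, a continuation $u=u_0<u_1<\dots<u_h=\ell$ with $u_1,\dots,u_h\in C$ contributes the factor
$$\frac{G(u)}{H(\ell)}\prod_{i=1}^{h}Q(u_{i-1},u_i),\qquad\text{where } Q(u,c)=\frac{H(c)}{G(u)\,(c-u)!}.$$
The numbers $Q(u,c)$, for $c>u$ in $C$, sum to one. So $P(S=s)$ is proportional to $F(b_0(s))G(b_0(s))$, and equals $p(s)$ by line 9. Given $S=s$, the later breaks form a Markov chain that starts at $b_0(s)$ and has transitions $Q$. All readouts come after $b_0(s)$, and $Q$ does not involve $p$. This proves (ii).

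We now show that this Markov chain almost always follows $\sigma$. Put $\gamma=\exp(-\Delta/(4T))\le\delta/(9k)$. Let $u$ be a mark, let $c<c'$ be consecutive in $C$ with $u<c$, and let $b=\sigma^{-1}(c)$. Then
$$\frac{Q(u,c')}{Q(u,c)}=\prod_{y=c+1}^{c'}\frac{y-b-\Delta/2}{y-u}.$$
If $c\ge\sigma(u)$, then $u\le b$, and each factor is at most $1-\Delta/(2(y-b))$. There are at least $\Delta$ factors, and by (3) the first $\Delta$ of them have $y-b\le2L$. The ratio is thus at most $(1-\Delta/(4L))^\Delta\le\gamma$.

If $c<\sigma(u)$, then $u\ge b+\Delta$, and the reciprocal of each factor is at most $1-\Delta/(2(y-b))$. The ratio is then at least $1/\gamma$.

So $Q(u,\cdot)$ decays geometrically on both sides of $\sigma(u)$, and
$$1-Q(u,\sigma(u))\le2\gamma/(1-\gamma)\le4\gamma.$$
Given $S=s$, the later breaks are therefore exactly $b_1(s),\dots,b_{2k-1}(s),\ell$, except with probability $8k\gamma$.

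For these breaks, $v_j$ is element number $\Delta t_j(s)$ of the run $(b_{2j-2}(s),b_{2j-1}(s)]$, which has length $L$. Its position is the corresponding order statistic of $L$ uniform numbers. If it violates (2), then the number of sample points below one of the thresholds $t_j(s)/T\pm1/(2T)$ deviates from its mean by at least $L/(2T)$, in a specified direction. By Hoeffding's inequality, this has probability at most $2\exp(-L/(2T^2))=2\gamma^2\le\gamma$. The total failure probability is at most $9k\gamma\le\delta$. □

Every readout moves in the same direction as the state increases, which may look like a severe limitation. But a ranking records only relative positions. We can thus reserve a separate stretch of $[0,1]$ for each state, and arrange the items freely inside it.

**Theorem 3.** *Every distribution $\mu$ supported on $r$ rankings of $k$ items is approximated within $\varepsilon$ by a chain with at most $8r^2k^3\lceil\ln(9k/\varepsilon)\rceil$ elements.*

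*Proof.* Let $\pi_1,\dots,\pi_r$ be the support, and let $\pi_s(j)\in[k]$ be the rank of item $j$ in $\pi_s$. Apply Lemma 2 with $T=rk$, $\delta=\varepsilon$, $p(s)=\mu(\pi_s)$, and
$$t_j(s)=(s-1)k+\pi_s(j).$$
Each $t_j$ is strictly increasing. Take the readouts as the items. When (2) holds, their ranking is $\pi_S$, which has distribution $\mu$. □

**Example 4.** For Example 1, we get $T=6$, $t_a=(1,6)$, $t_b=(2,5)$, and $t_c=(3,4)$. In units of $\Delta$, the three items are elements $0$, $12$, and $24$. With high probability, the chain behaves as follows:

| State | Breaks (in units of $\Delta$) | Positions of $a,b,c$ |
|---|---|---|
| 1 | $-1,5,10,16,21,27,30$ | near $1/6,\ 2/6,\ 3/6$ |
| 2 | $-6,0,7,13,20,26,30$ | near $6/6,\ 5/6,\ 4/6$ |

All three items move to the right in the second state, and their ranking is reversed. ■

Property (ii) lets us remove the error altogether.

**Theorem 5.** *Let $\mu$ be a distribution over the rankings of $k\ge2$ items, with least probability $\mu_{\min}>0$. Then $\mu$ is exactly the marginal of a chain with at most $8k^3(k!)^2\lceil\ln(36k/\mu_{\min})\rceil$ elements. If $\mu$ is rational, so are the weights.*

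*Proof.* Use the construction of Theorem 3 with all $k!$ rankings and $\delta=\mu_{\min}/4$, leaving $p$ undetermined. Let $A_{ss'}$ be the probability of ranking $\pi_{s'}$ given $S=s$. By Lemma 2, the stochastic matrix $A$ does not depend on $p$, and its diagonal entries are at least $1-\delta$. It is rational, since $Q$ is rational and runs are interleaved uniformly. The marginal of the chain is $pA$.

Every row vector $y$ satisfies $\|y(I-A)\|_1\le2\delta\|y\|_1$. So $A$ is invertible, and $p=\mu A^{-1}=\sum_{i\ge0}\mu(I-A)^i$ satisfies
$$\|p-\mu\|_1\le\frac{2\delta}{1-2\delta}<\mu_{\min}.$$
Thus $p$ is strictly positive. Its entries sum to one because $A$ is stochastic. This choice of $p$ gives the marginal $\mu$. □

**Corollary 6.** *A distribution $\mu$ over rankings is the marginal of an atomic model if and only if its support is the set of linear extensions of a partial order on the items. In that case, it is the marginal of a chain conditioned on a conjunction of atomic statements.*

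*Proof.* The worlds of positive weight in an atomic model are the linear extensions of the partial order generated by reversing its zero-weight statements. A ranking extends to such a world exactly when it respects the restriction of this order to $V$. Indeed, any cycle in the union of the ranking and the partial order can be shortened to a cycle within $V$.

Conversely, give arbitrary positive weights to the rankings outside the support, normalize, and apply Theorem 5. Conditioning on the partial order restores $\mu$, and it can be done with zero-weight statements. □

## Arbitrary Weighted Formulas

The chain in Theorem 5 is exponentially long, as it must be in general: a distribution over rankings has $k!-1$ free parameters. We now turn to distributions that have a compact description. We use one register for each variable of a ranking network, and implement its potentials by statements between readouts.

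**Theorem 7.** *Given a ranking network $N$ and $\varepsilon$, one can construct, in time polynomial in the size of $N$ and $\log(1/\varepsilon)$, a consistent atomic model $M$ of degree at most three and a rational $\zeta$ such that:*

*(i) $M$ approximates the ranking distribution of $N$ within $\varepsilon$, and $|\zeta Z(M)/Z(N)-1|\le\varepsilon$;*

*(ii) if $\Gamma$ is a forest, then $M$ has treewidth at most two;*

*(iii) if $\Gamma$ is a subgraph of the path $1,\dots,m$, then $M$ has linear cut size at most two.*

*Proof.* First replace all zero entries of the tables by a number $\eta\in(0,1)$. This adds total weight at most $r^m\eta U$, where $U$ is the product of all entries above one. Also, $Z(N)$ is at least the product of all nonzero entries below one. So an $\eta$ with polynomially many bits adds at most $\varepsilon Z(N)/3$. At a cost of $\varepsilon/3$ in both errors, we may assume that all entries are positive.

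*Decomposing the potentials.* Let $\psi(s,s')$ be the potential of an edge $ij$ with $i<j$. For $a,b\in[r-1]$, put
$$\kappa_{ab}=\frac{\psi(a,b+1)\,\psi(a+1,b)}{\psi(a,b)\,\psi(a+1,b+1)}.$$
After dividing $\psi$ by $\prod_{a,b}\kappa_{ab}^{[s\le a\,\wedge\, s'>b]}$, all these ratios become one. The quotient is therefore a function of $s$ times a function of $s'$. When $\kappa_{ab}<1$, substitute
$$[s\le a\wedge s'>b]=[s\le a]+[s'>b]-[s\le a\vee s'>b].$$
The weight of an assignment $\mathbf s$ now has the form $\prod_iu_i(s_i)\cdot R_0(\mathbf s)$, with every $u_i$ positive. Here $R_0$ is a product of factors $w^{[\phi]}$ with $w\ge1$. Each $\phi$ is the conjunction or the disjunction of two conditions $s_i\le a$ and $s_j>b$, with $i<j$. Let $W$ be the product of all these $w$.

*The model.* Build a register for each variable $i$, with $T=4rm$, $\delta=\varepsilon/(6Wm)$, and state distribution proportional to $u_i$. Give it a readout with target $(s-1)m+i$. If variable $i$ is an item, this readout is the corresponding item of $M$.

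For each factor $w^{[\phi]}$, give register $i$ a new readout $v$ with target $t$, and give register $j$ a new readout $v'$ with target $t'$, as follows:

| $\phi$ | $t(s)$ | $t'(s')$ |
|---|---|---|
| $s\le a\wedge s'>b$ | $s+r+2r[s>a]$ | $s'+2r[s'>b]$ |
| $s\le a\vee s'>b$ | $s+2r[s>a]$ | $s'+r+2r[s'>b]$ |

Add the statement $\langle v\succ v',w\rangle$, which we call a *rung*. The targets are strictly increasing, $t(s)$ never equals $t'(s')$, and $t(s)<t'(s')$ holds exactly when $\phi$ does.

Every readout meets at most one rung, so the degree is at most three. Listing the registers by index, each in increasing order, gives a world that witnesses consistency. Since $\log W$ is polynomial, so is the construction.

*The error.* Consider the registers without the rungs. They are independent, and the vector $\mathbf S$ of their states has distribution proportional to $\prod_iu_i$. The rungs multiply the density by a function $R(x)\in[1,W]$. Except with probability $m\delta$, condition (2) holds in all registers. In that event, $R(x)=R_0(\mathbf S)$, and the items are ranked as $N$ ranks them.

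For each ranking $\pi$, let
$$f(\pi)=E\big(R(x)\,[x\text{ induces }\pi]\big),\qquad g(\pi)=E\big(R_0(\mathbf S)\,[\mathbf S\text{ induces }\pi]\big).$$
Then $\|f-g\|_1\le2Wm\delta=\varepsilon/3$ and $\|g\|_1\ge1$. The normalizations of $f$ and $g$ are the two ranking distributions. Their total variation distance is at most $\|f-g\|_1/\|g\|_1\le\varepsilon/3$.

If $M$ has $n$ elements and register $C_i$ has $n_i$, then (P1) gives
$$\frac{Z(M)}{n!}=\|f\|_1\prod_i\frac{Z(C_i)}{n_i!},\qquad Z(N)=\|g\|_1\prod_i\sum_su_i(s).$$
The values $Z(C_i)$ can be computed by the chain algorithm of Lukasiewicz et al. (2016). This determines $\zeta$ and proves (i).

*The width.* Along each register, place the readouts of each incident edge in one segment, and order the segments by the index of the other endpoint. Place the rungs of an edge in the same order on both registers.

If $\Gamma$ is a forest, a link between two segments of a register is a bridge. Deleting these bridges leaves paths and subdivided ladders with pendant paths, all of treewidth at most two. This proves (ii).

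For (iii), keep one pointer on register $i$ and one on register $i+1$. Advance them one step at a time, so that the two ends of each rung between these registers are held together at some moment. Then advance the first pointer to the end of register $i$, and move it to the start of register $i+2$. The two held elements and the element being entered form the bags of a path decomposition of width two. □

The next theorem shows that no fixed width is more than polynomially more succinct than width two.

**Theorem 8.** *Let $M$ be a model with $n$ elements and arbitrary formulas, given with a tree decomposition of width $t$. In time polynomial in $|M|$ and $(n/\varepsilon)^{t+1}$, one can construct a consistent atomic model of degree at most three and treewidth at most two that approximates $P_M$ within $\varepsilon$. If the decomposition is a path, the new model has linear cut size at most two.*

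*Proof.* Number the elements $1,\dots,n$, and let $D=\lceil8n^2/\varepsilon\rceil$. Give element $a$ a coordinate $y_a\in\{a,n+a,\dots,(D-1)n+a\}$. Coordinates never tie, and we weight each vector $y$ by the world that it induces.

Each world is induced by at least $\binom Dn$ and at most $\binom{D+n-1}n$ vectors. The ratio of these bounds is
$$\prod_{i=0}^{n-1}\frac{D+i}{D-i}\le\exp\Big(\frac{2n^2}{D-n}\Big)\le1+\frac\varepsilon2.$$
The induced distribution on worlds is thus within $\varepsilon/2$ of $P_M$.

We may assume that there are $O(n)$ bags and, by duplicating bags, that each element owns a separate bag that contains it. Create one variable for each bag. Its values are strings of $t+1$ digits from $[nD]$, ordered lexicographically. A valid string lists coordinates for the elements of the bag, with the owner first if there is one, followed by fixed padding.

Unary potentials exclude invalid strings and apply the weight of each formula in one bag that contains its elements. Edge potentials force adjacent bags to agree on their common elements. Assignments that meet these constraints correspond bijectively to vectors $y$, with the same weights. Sorting the owned bags by value sorts their owners by coordinate.

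This is a ranking network whose graph is the decomposition tree. If that tree is a path, number the variables along it. Now apply Theorem 7 with error $\varepsilon/2$. □

Without a width requirement, the overhead is polynomial for every model.

**Theorem 9.** *Given a model $M$ with arbitrary formulas, one can construct, in time polynomial in $|M|$ and $\log(1/\varepsilon)$, a consistent atomic model $M'$ of degree at most three that approximates $P_M$ within $\varepsilon$, and a rational $\zeta$ with $|\zeta Z(M')/Z(M)-1|\le\varepsilon$.*

*Proof.* Use one item variable for the rank of each element, and require the ranks to be pairwise different. For each pair of elements, add a variable that holds both ranks. For each connective of each formula, add a variable that holds the truth values of its at most two arguments. Pairwise potentials enforce these meanings. Unary potentials apply the weights and exclude unused values of a common domain of size $\max(n^2,4)$.

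Each world corresponds to exactly one assignment that meets the constraints, and it has the same weight. Apply Theorem 7. □

**Positively Biased Permutations.** Consistent atomic models are also studied under this name. A model is *$\eta$-biased* if, for some reference ordering, the statements on every pair favor the reference order by odds of at least $1+\eta$. Consistent models are $0$-biased, and the adjacent transposition Markov chain can mix exponentially slowly on them (Bhakta et al. 2013). For every fixed $\eta>0$, it mixes in polynomial time (Gheissari, Lee, and Vigoda 2025). The following shows that no other algorithm avoids the difficulty at small bias.

**Corollary 10.** *Unless NP = RP, no randomized polynomial-time algorithm samples within total variation distance $1/4$, or approximates the partition function within a factor of two, for all consistent atomic models of degree at most three. For every fixed $\beta>0$, the same holds for $n^{-\beta}$-biased models with $n$ elements.*

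*Proof.* Let $\varphi$ be a propositional formula with $v$ variables. Replace variable $i$ by $a_i\succ b_i$, and let $M=\{\langle\varphi,2^{v+4}\rangle\}$. Each truth assignment accounts for a fraction $2^{-v}$ of the worlds. If $\varphi$ is unsatisfiable, then $Z(M)=(2v)!$. Otherwise, $Z(M)\ge16\,(2v)!$ and $P_M(\varphi)\ge16/17$.

Apply Theorem 9 with $\varepsilon=1/20$. A sampler finds a satisfying assignment, when one exists, with probability above $1/2$. An approximation of the partition function distinguishes the two cases, so NP $\subseteq$ BPP. Either conclusion implies NP = RP.

For the second claim, suppose that $M'$ has $n'$ elements. Multiply the odds of every pair by $1+\eta$ in the direction of the reference ordering, where $\eta=1/(10n'^2)$. This multiplies the weight of every world by a factor in $[1,1.06]$, and both arguments still apply. Finally, add polynomially many elements that are forced to come last in a fixed order, so that $n^{-\beta}\le\eta$. □

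## Lower Bounds

The bounds in this section count elements and allow arbitrary real weights. We use three standard facts; for the first two, see Cover and Thomas (2006).

- *Pinsker's inequality.* At total variation distance $d$, the Kullback–Leibler divergence, in natural units, is at least $2d^2$.
- *Fano's inequality, applied to an optimal coupling.* Two distributions on $K$ points at distance at most $\varepsilon$ have entropies that differ by at most $1+\varepsilon\log K$.
- *Separators* (Robertson and Seymour 1986). In a graph of treewidth $t$, one can remove at most $t+1$ vertices and split the rest into two non-adjacent parts, each containing at most two thirds of a given vertex set. In a forest, removing one vertex suffices.

We first show that the exponent of $r$ in Theorem 3 cannot be lowered.

**Proposition 11.** *For every $r\ge2$, there is a distribution supported on $r$ rankings of $O(\log r)$ items such that every forest model that approximates it within $1/100$ has $\Omega(r^2/\log r)$ elements.*

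*Proof.* Choose $k=O(\log r)$, a multiple of four with $k\ge12$ and $2^kr^2<(k/4)!$. A union bound over random rankings gives $\pi_1,\dots,\pi_r$ whose restrictions to any $k/4$ items are pairwise different. Take the uniform distribution on them, and consider an approximating forest model with $n$ elements.

Some element $z$ separates the others into sets $A$ and $B$, each with at least $k/3-1\ge k/4$ items. Let $\alpha$ be the index of the $\pi_s$ that agrees with the world on the items in $A$, or $\bot$ if there is none. Define $\beta$ likewise for $B$. Then $P(\alpha=\beta\ne\bot)\ge0.99$, and $\alpha$ and $\beta$ are independent given $x_z$, by (P2).

Call $x$ *good* if $\min(x,1-x)\ge1/(100n)$ and $P(\alpha=\beta\ne\bot\mid x_z=x)\ge2/3$. By (P3) and Markov's inequality, $x_z$ is good with probability at least $1-0.02-0.03$. For good $x$, independence gives an index $s(x)$ with $P(\alpha=s(x)\mid x_z=x)\ge2/3$. Suppose that $h$ different indices arise in this way. The probability that $\alpha$ is one of them is at least $0.95\cdot2/3$ and at most $h/r+0.01$. Hence $h\ge0.6r$.

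Let $J$ be the number of elements of $A$ before $z$. Given $x_z=x$, an ordering of $A\cup\{z\}$ has probability proportional to its weight times
$$\frac{x^J(1-x)^{|A|-J}}{J!\,(|A|-J)!}.$$
This is an exponential family with statistic $J$ and parameter $\theta=\ln(x/(1-x))$. Choose good points with parameters $\theta_1<\dots<\theta_h$ and different indices, and let $m_i$ be the mean of $J$ at $\theta_i$.

Consecutive distributions are at distance at least $1/3$. The sum of their two divergences is $(\theta_{i+1}-\theta_i)(m_{i+1}-m_i)$, which is at least $4/9$ by Pinsker's inequality. Taking square roots, summing, and using the Cauchy–Schwarz inequality, we get
$$\tfrac23(h-1)\le\sqrt{(\theta_h-\theta_1)(m_h-m_1)}\le\sqrt{2n\ln(100n)}.$$
The bound follows. □

Our registers could only move their readouts in a common direction. A cyclic form of this restriction holds in every forest.

**Lemma 12.** *In a forest model, condition on the positions of some elements, and let $a,b$ be two other elements. Split $[0,1]$ into consecutive intervals $I_1,I_2,I_3$. The matrix of conditional probabilities $A_{uv}=P(x_a\in I_u,\,x_b\in I_v)$ has $\det A\ge0$.*

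*Proof.* The conditioned elements contribute only non-negative unary factors. If $a$ and $b$ are disconnected after their removal, then $A$ has rank one. Otherwise, integrate out all elements off the path from $a$ to $b$. What remains is a product of non-negative unary factors and of kernels
$$K(x,y)=\alpha[x<y]+\beta[x>y],\qquad\alpha,\beta\ge0.$$

Take six distinct numbers $x_1<x_2<x_3$ and $y_1<y_2<y_3$. Row $i$ of the matrix $(K(x_i,y_j))$ consists of $h_i$ entries $\beta$ followed by entries $\alpha$, where $h_1\le h_2\le h_3$. Rows with $h_i=0$ and $h_i=3$ are linearly dependent. So the determinant vanishes unless $(h_1,h_2,h_3)$ is $(0,1,2)$ or $(1,2,3)$. In these cases, it is $\alpha(\alpha-\beta)^2$ or $\beta(\alpha-\beta)^2$, respectively. The determinant of $([x_i\in I_u])$ is also non-negative.

The Cauchy–Binet formula states that
$$\det\Big(\int f_ug_v\,d\nu\Big)=\int_{y_1<y_2<y_3}\det(f_u(y_j))\,\det(g_v(y_j))\,d\nu^3.$$
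Applying it at each element of the path, with the unary factor as the density of $\nu$, gives $\det A\ge0$. □

Let $\mu_m$ be generated by the following ranking network. Two items $c$ and $d$ have the constant values $2$ and $4$. For each $i\in[m]$, independently, item $a_i$ has a uniform value in $\{1,3,5\}$, and item $b_i$ has six minus that value.

**Theorem 13.** *The distribution $\mu_m$ is approximated within $\varepsilon$ by an atomic model of linear cut size at most two and size polynomial in $m$ and $\log(1/\varepsilon)$. Every forest model that approximates it within $1/100$ has at least $2^{m/30-1}$ elements.*

*Proof.* The graph of the network is a matching, so the first claim follows from Theorem 7.

Consider an approximating forest model with $n$ elements. The positions $X=(x_c,x_d)$ cut $[0,1]$ into three intervals. Let $Y_i,Y_i'\in[3]$ be the intervals that contain $a_i$ and $b_i$; these are determined by the ranking. Let $E$ be the event that $Y_i'=4-Y_i$ for all $i$. Under $\mu_m$, the event $E$ is certain and $Y=(Y_1,\dots,Y_m)$ is uniform. In the forest model, therefore, $P(\neg E)\le0.01$ and
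$$H(Y)\ge0.99\,m\log3-1.$$

Call $X$ *good* if $P(\neg E\mid X)\le1/16$. This has probability at least $0.84$. Fix a good $X$ and an index $i$, and let $A$ be the conditional distribution of $(Y_i,Y_i')$. Its entries outside the antidiagonal sum to at most $1/16$, so any two of them have product at most $1/1024$. By Lemma 12,
$$A_{13}A_{22}A_{31}\le A_{11}A_{22}A_{33}+A_{12}A_{23}A_{31}+A_{13}A_{21}A_{32}\le1/1024.$$
Some antidiagonal entry is thus below $1/10$. The corresponding value of $Y_i$ has conditional probability below $1/10+1/16<1/6$. The entropy of $Y_i$ given this $X$ is at most that of $(1/6,5/12,5/12)$, which is below $\log3-0.1$.

By subadditivity, $H(Y\mid X)\le m(\log3-0.084)$. Property (P3) now gives
$$2\log n\ge H(Y)-H(Y\mid X)\ge0.068\,m-1,$$
which proves the second claim. □

It remains to separate fixed width from unbounded width.

**Proposition 14.** *For every positive multiple $m$ of eight, there is a model of size polynomial in $m$ such that any model with $n$ elements and treewidth $t$ that approximates it within $1/100$ satisfies $(t+2)\log n\ge m/11-19$.*

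*Proof.* Let $d=m/8$, and choose a random $d\times m$ matrix over the field with two elements. If a set of at least $m/4$ columns has rank below $d-8$, then nine independent vectors annihilate it. For a fixed set, this has probability at most $2^{9d-9m/4}<2^{-m}$. So there is a matrix in which every such set has rank at least $d-8$.

Let $Y$ be uniform in its row space. Rank the items $a_i$ with $Y_i=1$ first, then an item $c$, and then the remaining $a_i$, each group in index order. A polynomial-size formula of weight zero excludes all other rankings, since parity has polynomial-size formulas.

In an approximating model, define $Y_i=[a_i\succ c]$. Take a separator $S$ for the $a_i$, with $|S|\le t+1$. Assign the $a_i$ in $S$, one at a time, to the side that has fewer of them. This splits $[m]$ into sets $A$ and $B$ of size at least $m/3$. By (P2), $Y_A$ and $Y_B$ are independent given the positions of $S\cup\{c\}$. By (P3) and data processing, their mutual information is at most $(t+2)\log n$.

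In the target distribution, $H(Y_A)+H(Y_B)-H(Y)\ge d-16$. Each of these three entropies changes by at most $1+m/100$ in the approximating model. Hence $(t+2)\log n\ge0.095\,m-19$. □

Say that a class of models *simulates* another if every $M$ in the second class is approximated within every $\varepsilon$ by a model in the first class, of size polynomial in $|M|$ and $1/\varepsilon$. Theorems 8 and 13 and Proposition 14 give the following.

**Corollary 15.** *For both treewidth and linear cut size, width two simulates every fixed width, width one does not simulate width two, and no fixed width simulates the class of all models.*

## Related Work

The closest work is that of Lukasiewicz et al. (2016), which introduced chain models and linear cut size and observed the lack of conditional independence. It concerns inference, and does not consider which distributions arise as marginals. For hard constraints, exact counting is polynomial at every fixed treewidth (Kangas, Koivisto, and Salonen 2020), but it is not fixed-parameter tractable unless FPT = W[1] (Eiben et al. 2019).

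Our comparison of model classes follows the approach of the knowledge compilation map (Darwiche and Marquis 2002). In that setting, de Haan (2018) proved that decomposable circuits for linear orders need exponential size. Universality through hidden variables is known for restricted Boltzmann machines (Le Roux and Bengio 2008) and for spin models (De las Cuevas and Cubitt 2016). Those constructions use graphs of unbounded width, whereas a path suffices here. Turvey (2026) studies the distributions obtained by ranking independent random variables. By (P2), models in which no two items are connected give distributions of that kind.

Greaves and Zhu (2026) proved Fill's spectral gap conjecture, which concerns positively biased permutations with an additional monotonicity condition. Gheissari, Lee, and Vigoda (2025) replace monotonicity by a constant bias, and state efficient sampling under general conditions as an open problem. Corollary 10 shows that positive bias alone is not a sufficient condition, unless NP = RP. The earlier obstruction of Bhakta et al. (2013) concerns one Markov chain.

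Several of our tools are classical:

- Positions go back to order polytopes (Stanley 1986), and were used for weighted comparisons by Cantwell and Moore (2022).
- Expansion (1) is the usual count of permutations whose descents lie in a given set (Stanley 2012).
- The choice of $H$ in Figure 1 follows the principle that prices can implement any monotone choice rule (Rochet 1987).
- Threshold decompositions of potentials appear in Schlesinger and Flach (2006).
- Lemma 12 is an instance of cyclic total positivity (Karlin 1968).
- Linear codes are a standard source of compilation lower bounds; see Mengel (2016).

## Summary and Outlook

We have determined the expressive power of atomic weighted orderings with hidden elements, and how their succinctness depends on width. A chain already represents every strictly positive distribution exactly. For approximation with polynomial overhead, width two captures every fixed width, and consistent atomic models of degree three capture the whole language.

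Three questions remain open. Theorems 8 and 9 are approximate, and we do not know whether they have exact polynomial-size versions for strictly positive models. Proposition 11 shows that the exponent two is optimal in terms of the support size, but it does not show that the factor $(k!)^2$ in Theorem 5 is necessary. Finally, our constructions use extreme weights, and it would be useful to know the expressive power of each width when all weights lie in a fixed positive interval.
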